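\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\Real}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathscr{F}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title[Global convergence of EM for a two-state chain]
{Global convergence of the EM algorithm for a two-state Markov chain
in white noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A two-state Markov chain is observed in white noise. The two signal
levels are known and distinct, and both transition rates are unknown.
We prove that, for all positive rates and every signal-to-noise ratio,
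the large sample limit of the log-likelihood has no critical point
other than the true parameter. Consider the EM algorithm on any compact
rectangle of positive rates with the true parameter in its interior.
We show that, almost surely and for all sufficiently long observation
intervals, it converges geometrically to the maximum likelihood
estimator from every starting point. No symmetry of the chain is
assumed.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{The setting and the main result}
Let $S$ be a Markov chain on $\{0,1\}$ which jumps from $0$ to $1$ at
rate $a$ and from $1$ to $0$ at rate $b$. It is observed through
$$
X_t=\int_0^t h(S_r)\,dr+B_t,\qquad 0\le t\le T,
$$
where $B$ is an independent Brownian motion and the levels
$h(0)\ne h(1)$ are known. The parameter is $\theta=(a,b)\in(0,\infty)^2$,
and its true value is $\theta_0=(a_0,b_0)$. The likelihood is
$$
L_T(\theta)=\exp\Big\{\int_0^T\hat h^\theta_t\,dX_t
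-\frac12\int_0^T(\hat h^\theta_t)^2dt\Big\},\qquad
\hat h^\theta_t=\E_\theta\big(h(S_t)\,|\,\F^X_t\big).
$$
It is computed with a fixed initial probability
$\P_\theta(S_0=1)=\nu\in(0,1)$; the actual law of $S_0$ may be
different. We write $\ell_T=T^{-1}\log L_T$. As $T\to\infty$, this
function converges almost surely to a smooth deterministic function
$\ell$ (Proposition \ref{prop-lim}).

The maximum likelihood estimator (MLE) $\hat\theta_T$ maximizes $L_T$
over a rectangle
$$
\varTheta=[a_-,a_+]\times[b_-,b_+]\subset(0,\infty)^2 .
$$
The usual way to compute it is the EM algorithm \cite{DZ,ZD,EAM}. Let
$n_{01},n_{10}$ be the numbers of jumps of each kind and let
$\tau_0,\tau_1$ be the occupation times of the two states on $[0,T]$.
One EM step replaces $\theta$ by the point of $\varTheta$ nearest to
\begin{equation}\label{em}
\left(\frac{\E_\theta(n_{01}|\F^X_T)}{\E_\theta(\tau_0|\F^X_T)},\
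\frac{\E_\theta(n_{10}|\F^X_T)}{\E_\theta(\tau_1|\F^X_T)}\right).
\end{equation}
This point maximizes the expected complete log-likelihood over
$\varTheta$. We denote the iterates by $\theta^{(0)},\theta^{(1)},\dots$

Chigansky \cite{Ch} developed the large sample theory of the MLE for
finite chains in white noise with known levels. In Remark 1.3 of that
paper (arXiv version) he pointed out that it is unclear whether EM finds
the estimator to which the theory applies. We answer this question for
two-state chains.

\begin{thm}\label{thm1}
Let $h(0)\ne h(1)$ be known and let $\theta_0\in(0,\infty)^2$. For
every $\theta\in(0,\infty)^2$ other than $\theta_0$,
\begin{equation}\label{main}
(a_0-a)\,\partial_a\ell(\theta)>0\qquad\text{or}\qquad
(b_0-b)\,\partial_b\ell(\theta)>0 .
\end{equation}
In particular, $\theta_0$ is the only critical point of $\ell$.
\end{thm}

\begin{thm}\label{thm2}
Assume in addition that $\theta_0$ is an interior point of $\varTheta$.
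There are constants $C<\infty$ and $q\in(0,1)$, depending only on
$\theta_0$, $\varTheta$ and $|h(1)-h(0)|$, and an almost surely finite
random time $T_0$, such that for all $T\ge T_0$:
\begin{enumerate}
\item the MLE $\hat\theta_T$ is unique, and $L_T$ has no other local
maximum in $\varTheta$ and no other critical point there;
\item for every starting point $\theta^{(0)}\in\varTheta$,
$$
|\theta^{(n)}-\hat\theta_T|\le Cq^n,\qquad n\ge0 .
$$
\end{enumerate}
\end{thm}

\begin{rem}
The constants do not depend on $T$. Hence $O(\log T)$ iterations from an
arbitrary, possibly data dependent, starting point give an estimator
within $o(T^{-1/2})$ of the MLE. The rectangle may be as large as we
wish. It plays the role of the bounded parameter set with positive rates
in \cite{Ch}.
\end{rem}

\begin{rem}
The function $\ell$ need not be concave, and ``or'' cannot be replaced
by ``and'' in \eqref{main}, even if $a\ne a_0$ and $b\ne b_0$. Both
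facts are shown in Section \ref{sec-ex}.
\end{rem}

\subsection{Local versus global convergence}
The EM algorithm for hidden Markov models goes back to Baum et
al.~\cite{BPSW}. Its continuous time form is due to Dembo and Zeitouni
\cite{DZ,ZD}. The classical theory \cite{DLR,Wu} shows that the
likelihood increases along the iterates and, under regularity
conditions, that their limit points are stationary. It does not say
which stationary points exist. Results on the MLE itself, such as
\cite{Ch} or the consistency theorem for hidden diffusions in \cite{EN},
concern the global maximizer and leave this question open.

The closest earlier result is that of Yang, Balakrishnan and Wainwright
\cite{YBW}, in discrete time. They prove geometric convergence of the
iterates to a small ball around the true parameter, provided that the
starting point lies in a larger ball around it. Their application is to
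a symmetric two-state chain with sufficiently separated, unknown,
Gaussian means. Zhao and Poupart \cite{ZP} examined local optima
numerically, in particular for a one-parameter two-state model with known
emissions.

The two-rate model of the present paper was studied by Khasminskii and
Kutoyants \cite{KK}. They regard the computation of the MLE as difficult
and replace it by a one-step correction of a moment estimator. Theorem
\ref{thm2} shows that for long records the MLE itself can be computed by
EM, with no preliminary estimator and no restriction on the
signal-to-noise ratio.

Global results are known in other settings. {\AA}str\"om and
S\"oderstr\"om \cite{AS} proved uniqueness of the stationary point of
the limit likelihood for ARMA models of the correct order. For
independent observations, EM converges from almost every starting point
for a balanced mixture of two Gaussians \cite{XHM,DTZ}, while balanced
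mixtures of three can have bad local maxima \cite{Jin}. With independent
observations and known components, the log-likelihood is concave in the
weights and there is nothing to prove. Dependence destroys this
concavity, and we know of no earlier global result for the model
considered here.

Section \ref{sec-lim} expresses the gradient of $\ell$ through a system
of ordinary differential equations. Section \ref{sec-proof} proves the
two theorems. An example and a discussion follow, and the Appendix
contains the required limit theorem.

\subsection*{Notations and conventions}
The symbols $\P$ and $\E$ without an index refer to the true model.
Integrals without limits are over $\Real$, and a prime on a function
denotes differentiation in the real variable $x$. We use throughout
$$
u=e^x,\qquad p=p(x)=\frac{u}{1+u},\qquad \sigma=p(1-p)=p',
$$
$$
m=\frac a{a+b},\qquad m_0=\frac{a_0}{a_0+b_0},\qquad x_m=\log\frac ab,
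\qquad \Delta a=a_0-a,\quad \Delta b=b_0-b .
$$

\section{The limit likelihood}\label{sec-lim}

Put $g=h(1)-h(0)$. The process $g\big(X_{t/g^2}-h(0)t/g^2\big)$ is an
observation of the same type, with levels $0,1$ and with rates divided
by $g^2$. This change multiplies the likelihood by a factor free of
$\theta$ and commutes with the EM step. So we assume from now on that
$h(s)=s$.

By the Shiryaev--Wonham equation \cite{W,LS}, the log-odds $x_t$ of the
filter with parameter $\theta$ solves
\begin{equation}\label{filter}
dx_t=\big(F(x_t)-\tfrac12\big)dt+dX_t,\qquad F(x)=a(1+1/u)-b(1+u).
\end{equation}
Set
$$
V=-F'=a/u+bu,\qquad w=\exp\big\{2(a-b)x-2a/u-2bu\big\},
$$
so that $w'=2Fw$, $F(x_m)=0$ and $\sigma F=a(1-p)-bp$. Since
$V\ge\gamma:=2\sqrt{ab}$, two solutions of \eqref{filter} approach each
other at least as fast as $e^{-\gamma t}$. This is the familiar
stability rate of the filter, cf.\ \cite{BCL}.

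Take $S$ stationary and $(S,B)$ defined for all $t\in\Real$. The It\^o
formula for $\cosh(nx_t)$ shows that all exponential moments of $x_t$
are bounded in time. Letting the initial time tend to $-\infty$, we
obtain a stationary ergodic solution $\bar x_t$ of \eqref{filter} with
all exponential moments. It is a function of the past increments of $X$.

A stationary two-state chain is reversible. So, given $S_0=s$, the
process $(S_{-t})_{t\ge0}$ is a chain with rates $\theta_0$ started from
$s$. The usual monotone coupling of two such chains, with the same $B$,
gives the following \emph{comparison principle}.

\smallskip
\emph{The law of $\bar x_0$ given $S_0=s$ increases stochastically with
$s$ and with $a_0$, and decreases with $b_0$. It also increases if a
positive constant is added to $F$.}

\begin{lem}\label{lem-dens}
The law of $(S_0,\bar x_0)$ has smooth positive densities $f_0,f_1$.
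There is a function $J\ge0$, $J\not\equiv0$, such that
\begin{equation}\label{fp}
f_1'=(2F+1)f_1-2J,\qquad f_0'=(2F-1)f_0+2J,\qquad J'=a_0f_0-b_0f_1 .
\end{equation}
These three functions and their derivatives decay faster than any
exponential at $\pm\infty$.
\end{lem}

\begin{proof}
The stationary Kolmogorov equations form a linear differential system
with smooth coefficients, so their distributional solution is smooth.
They say that the fluxes $J_s=(F+s-\frac12)f_s-\frac12f_s'$ satisfy
$J_1'=-J_0'=a_0f_0-b_0f_1$. Thus $J_s$ has limits at $\pm\infty$. These
limits vanish, because $f_s$ and $Ff_s$ are integrable. So
$J:=J_1=-J_0$ satisfies \eqref{fp}, and the decay follows from the
exponential moments and \eqref{fp}.

If $f_1(x)=0$, then $f_1'(x)=0$, $J(x)=0$ and
$0\le f_1''(x)=-2a_0f_0(x)$. The whole solution then vanishes, which is
impossible. The same argument applies to $f_0$. Finally,
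$$
J(x)=a_0(1-m_0)\big[\P(\bar x_0\le x|S_0=0)-\P(\bar x_0\le x|S_0=1)\big]
\ge0
$$
by the comparison principle. If $J\equiv0$, the last equation in
\eqref{fp} makes $f_1/f_0$ constant, which contradicts the first two.
\end{proof}

Let $\bar x^\flat_0$ be defined as $\bar x_0$, but from the reversed
observations $t\mapsto-X_{-t}$. Given $S_0$, the variables $\bar x_0$
and $\bar x_0^\flat$ are independent and have the same law. The smoother
with parameter $\theta$ assigns the probability
$p(\bar x_0+\bar x^\flat_0-x_m)$ to the state $1$. Define
\begin{equation}\label{defs}
\begin{gathered}
P_s(x)=\E\big(p(x+\bar x_0-x_m)\,|\,S_0=s\big),\qquad R_s=P_s-p,\\
N=P_1-P_0,\qquad W=f_0R_0+f_1R_1 .
\end{gathered}
\end{equation}
Thus $W$ measures the mean revision of the filter by the future data.

\begin{prop}\label{prop-lim}
Almost surely, $\ell_T$ converges with all its derivatives, uniformly on
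compact subsets of $(0,\infty)^2$, to a smooth deterministic function
$\ell$. Its Hessian at $\theta_0$ is negative definite,
$0\le\ell(\theta_0)-\ell(\theta)\le\frac12$, and
\begin{equation}\label{grad}
\partial_a\ell=\int\frac Wp\,dx,\qquad
\partial_b\ell=-\int\frac W{1-p}\,dx .
\end{equation}
\end{prop}

The proof is routine and is given in Appendix \ref{sec-app}. By
\eqref{grad}, Theorem \ref{thm1} would be easy if $W$ always changed
sign at most once. We establish this only in one special case. In
general we use the fact that $J/w$ is monotone, which yields enough
information on the signs by means of maximum principles.

\section{The proof}\label{sec-proof}

\subsection{Preliminary results}
The first lemma is the basis of all the others.

\begin{lem}\label{lem-flux}
Let $K=J'-2FJ$, and let $\eps\in\{-1,1\}$ satisfy
$\eps(\Delta b-\Delta a)\ge0$. Then
\begin{equation}\label{flux}
\eps K\le0,\qquad \eps\, b_0f_1\le2\eps(bu+b_0)J,\qquad
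\eps\, a_0f_0\ge2\eps(a/u+a_0)J .
\end{equation}
In particular, if $\Delta a=\Delta b$, then for some constant $C>0$
\begin{equation}\label{explicit}
f_1=Cw\,\frac{bu+b_0}{b_0},\qquad f_0=Cw\,\frac{a/u+a_0}{a_0}.
\end{equation}
\end{lem}

\begin{proof}
Write $\D\varphi=\varphi'-2F\varphi=w(\varphi/w)'$. Then $\D J=K$,
$\D f_1=f_1-2J$ and $\D f_0=2J-f_0$. Applying $\D$ twice to
$J'=a_0f_0-b_0f_1$ gives
$$
\D^2J'=J'-2(a_0-b_0)J+2(a_0+b_0)K .
$$
On the other hand, $J'=K+2FJ$ and $F''=F-(a-b)$, so
$$
\D^2J'=\D^2K+2F\D K-4VK+2(F-a+b)J .
$$
Since $\D^2K+2F\D K=(\D K)'$, we obtain
\begin{equation}\label{Keq}
(K'-2FK)'=\big(1+2(a_0+b_0)+4V\big)K+2(\Delta b-\Delta a)J .
\end{equation}
Multiply by $\eps$ and integrate over a component of $\{\eps K>0\}$. The
left side gives a nonpositive number, as $K'-2FK$ vanishes at infinity.
The right side gives a positive one. So there is no such component.

Put $q_1=b_0f_1-2(bu+b_0)J$ and $q_0=a_0f_0-2(a/u+a_0)J$. Then
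$$
\Big(\frac{q_1}{wu}\Big)'=-\frac{2(bu+b_0)K}{wu},\qquad
\Big(\frac{uq_0}{w}\Big)'=-\frac{2(a+a_0u)K}{w}.
$$
It remains to check that $q_1/(wu)\to0$ at $+\infty$ and that
$uq_0/w\to0$ at $-\infty$. The two statements are symmetric, and we
prove the first.

The function $f_1/(wu)$ has derivative $-2J/(wu)$, so it decreases to a
limit $c\ge0$ at $+\infty$. Hence $J\le b_0\int_x^\infty f_1=O(w)$.
From $(uf_0/w)'=2uJ/w$ we get $f_0=O(w)$. By l'H\^opital's rule,
$$
\lim_{x\to\infty}\frac Jw=\lim_{x\to\infty}\frac{a_0f_0-b_0f_1}{2Fw}
=\frac{b_0c}{2b},
$$
and so $q_1/(wu)\to0$. This proves \eqref{flux}. If
$\Delta a=\Delta b$, both values of $\eps$ are allowed. Then $K=0$, the
ratio $J/w$ is constant and $q_0=q_1=0$.
\end{proof}

For the rest of this subsection and in the next one, $\theta\ne\theta_0$.
Replacing $(S_t,X_t)$ by $(1-S_t,t-X_t)$ interchanges the two rates. We
may therefore assume that
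\begin{equation}\label{wlog}
|\Delta b|\ge|\Delta a|,\qquad\text{and we put}\qquad
\eps=\operatorname{sign}\Delta b .
\end{equation}
Lemma \ref{lem-flux} applies with this $\eps$. Let $f=f_0+f_1$ and
$$
\delta=\eps\log\frac{f_1}{uf_0},\qquad D=f_1-pf,\qquad
Z=(1-p)f_1-2J,\qquad I=\int\sigma D\,dx .
$$
Thus $\eps\delta$ is the difference between the true log-odds of $S_0$
given $\bar x_0=x$ and the value $x$ reported by the filter. The
functions $\eps D$ and $\delta$ have the same sign. Two levels of
$\delta$ are important:
$$
\delta_\infty=\eps\log\frac b{b_0}<0,\qquad
\delta_*=\eps\log\frac{a_0b}{ab_0}.
$$
Note that $\delta_*>\delta_\infty$ if $\eps\Delta a>0$.

\begin{lem}\label{lem-delta}
Under \eqref{wlog}:
\begin{enumerate}
\item[(a)] $\delta'<0$ wherever $\delta>\delta_\infty$;
\item[(b)] $\delta(x_m)\ge\delta_*$;
\item[(c)] $\delta<0$ wherever $a_0|\Delta b|\,u>\eps\, b_0\Delta a$;
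\item[(d)] $\eps Z<0$, and $\eps D/\big(w(1-p)\big)$ is decreasing.
\end{enumerate}
\end{lem}

\begin{proof}
Write $k=f_1/(uf_0)$. By \eqref{fp} and \eqref{flux},
\begin{equation}\label{dprime}
\delta'=\eps\Big(1-\frac{2Jf}{f_0f_1}\Big)
=\eps\Big(1-\frac{2J}{f_1}(1+ku)\Big)
\le\frac{\eps u(b-b_0k)}{bu+b_0},
\end{equation}
which gives (a). At $x_m$ we have $K=a_0f_0-b_0f_1$, which gives (b).
The last two inequalities in \eqref{flux} imply
$$
\eps(k-1)\le\eps\Big(\frac{a_0(bu+b_0)}{b_0(a+a_0u)}-1\Big)
=\frac{\eps\, b_0\Delta a-a_0|\Delta b|\,u}{b_0(a+a_0u)},
$$
which gives (c). Finally,
$$
\eps Z\le\eps f_1\Big(\frac1{1+u}-\frac{b_0}{bu+b_0}\Big)<0,
$$
and $D/(1-p)=f_1-uf_0$ satisfies $\D(f_1-uf_0)=Z/(1-p)$.
\end{proof}

By (a), every level above $\delta_\infty$ is crossed by $\delta$ at most
once, and downwards. In particular there is $x_e\in[-\infty,\infty]$
such that $\delta>0$ to the left of $x_e$ and $\delta<0$ to its right.

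We turn to the functions in \eqref{defs}. Let
$\A_s\varphi=\frac12\varphi''+(F+s-\frac12)\varphi'$, and set
$$
U(x)=\eps\int_{-\infty}^xVW,\qquad G(x)=\eps\int_{-\infty}^x\sigma D .
$$

\begin{lem}\label{lem-adj}
The function $N$ is positive and $N/u$ is decreasing. Furthermore,
\begin{equation}\label{Req}
\A_0R_0-VR_0=\sigma p-a_0N,\qquad \A_1R_1-VR_1=b_0N-\sigma(1-p),
\end{equation}
\begin{equation}\label{Iid}
U(\infty)=\eps I,\qquad I=(a+b)\big(\E p(\bar x_0)-m\big),
\end{equation}
\begin{equation}\label{Weq}
\Big(\frac{\eps W}f\Big)'<\frac{2(U-G)}f\qquad
\text{wherever }\delta>\delta_\infty,
\end{equation}
and
\begin{equation}\label{sum}
\frac{ab}{a+b}\,(\partial_a\ell+\partial_b\ell)
=-\int\sigma NZ\,dx+\int\sigma D\,(1-m-P_0)\,dx .
\end{equation}
\end{lem}

\begin{proof}
Let $\Pi=p(x+y-x_m)$. Integration by parts gives
$$
N(x)=\frac1{a_0(1-m_0)}\int\Pi(1-\Pi)J(y)\,dy .
$$
This proves the first two claims, since $\Pi(1-\Pi)/u$ decreases in $x$.

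As $\Pi/(1-\Pi)=be^{x+y}/a$, we have
$\big(F(x)-F(y)\big)\Pi(1-\Pi)=V(x)\Pi-bu$. In other words,
$$
\A_s^x\Pi-V(x)\Pi+bu=\A_s^y\Pi,
$$
where the upper index shows the variable. By \eqref{fp}, the conditional
mean of $\A^y_s\Pi$ at $y=\bar x_0$, given $S_0=s$, equals $-a_0N$ for
$s=0$ and $b_0N$ for $s=1$. Also
\begin{equation}\label{Ap}
\A_sp=a(1-p)-bp+\sigma(s-p)=Vp-bu+\sigma(s-p).
\end{equation}
These relations give \eqref{Req}. The second formula in \eqref{Iid}
follows from \eqref{Ap} and $\sum_s\int f_s\A_sp=0$.

Put $\Xi=\frac12(f_0R_0'+f_1R_1')+JN$. From \eqref{fp} and \eqref{Req},
\begin{equation}\label{Xi}
\Xi'=VW-\sigma D,\qquad W'=2\Xi+(2F-1)W+2f_1R_1-4JN .
\end{equation}
As $\Xi$ vanishes at $\pm\infty$, we have $\eps\Xi=U-G$ and
$U(\infty)=\eps I$. Using $f'=(2F-1)f+2f_1$ and the first equality in
\eqref{dprime}, the second equation in \eqref{Xi} becomes
$$
f\Big(\frac{\eps W}f\Big)'=2(U-G)+2N\,\frac{f_0f_1}f\,\delta' .
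$$
Now \eqref{Weq} follows from Lemma \ref{lem-delta}(a).

Finally, $pV-\sigma F=bu$ and $f_1R_1-pW=(1-p)f_1N+DR_0$. Hence
\eqref{Xi} gives
$$
\big(p\,\Xi-\tfrac12\sigma W\big)'=buW-\sigma(NZ+DP_0).
$$
Integrate this, subtract the result from $(1-m)\int VW=(1-m)I$, and use
$$
(1-m)V-bu=\frac{ab}{a+b}\Big(\frac1p-\frac1{1-p}\Big).
$$
In view of \eqref{grad}, this yields \eqref{sum}.
\end{proof}

To study the sign of $W$, we freeze the value of $\delta$. For
$c\in\Real$ put
$$
Y_c=\eps\,\frac{\kappa uR_1+R_0}{1+\kappa u},\qquad\kappa=e^{\eps c}.
$$
Since $N>0$, the function $Y_c(x)$ is strictly increasing in $c$.
Moreover,
\begin{equation}\label{WY}
\frac{\eps W(x)}{f(x)}=Y_{\delta(x)}(x),\qquad
Y_{\delta_*}(x_m)=\frac{\eps I}{a+b}.
\end{equation}
The second formula holds by \eqref{Iid}. Indeed,
$P_s(x_m)=\E(p(\bar x_0)|S_0=s)$, and $\kappa u=a_0/b_0$ for
$c=\delta_*$ and $x=x_m$.

\begin{lem}\label{lem-Y}
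If $\eps\Delta a\le0$, then $Y_0\le0$ everywhere. Suppose that
$\eps\Delta a>0$, and that either $c=0$, or else $a\le b$ and
$\delta_*\le c<0$. Then $Y_c(x_1)<0$ implies $Y_c\le0$ on
$[x_1,\infty)$.
\end{lem}

\begin{proof}
Let $F_0$ be the function $F$ with rates $\theta_0$, and let
$\hat p=\kappa u/(1+\kappa u)$. We have $u\A_1R_1=(\A_0-F)(uR_1)$ and
$\A_0(1+\kappa u)=\kappa uF$. With these identities, \eqref{Req} gives
\begin{equation}\label{Yeq}
\tfrac12Y_c''+\big(F-\tfrac12+\hat p\big)Y_c'-VY_c
=\frac{r}{1+\kappa u},
\end{equation}
where
$$
r=N\hat p\,\eps\big(F(x)-F_0(x+\log\kappa)\big)+\eps(1-\kappa)\sigma p .
$$
Also $Y_c\to0$ at $\pm\infty$. So every component of $\{Y_c<0\}$
contains a minimum point, where $r>0$. Every component of $\{Y_c>0\}$
contains a maximum point, where $r<0$. For the second claim it therefore
suffices to show that $r$ never passes from positive to negative values
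as $x$ grows.

For $c=0$, the sign of $r$ is that of $|\Delta b|\,p-\eps\Delta a(1-p)$.
This proves both claims concerning $Y_0$.

Let $a\le b$ and $\delta_*\le c<0$. Then $\eps(1-\kappa)>0$ and
$$
\eps u\big(F(x)-F_0(x+\log\kappa)\big)=-A_0+A_1u+A_2u^2,
$$
where
$$
A_0=\eps(a_0/\kappa-a)>0,\quad A_1=\eps(\Delta b-\Delta a)\ge0,\quad
A_2=\eps(b_0\kappa-b)>0 .
$$
This quadratic has a single positive root $u_0$. It is nonnegative at
$u=a/b$, because $F(x_m)=0$, $F_0$ decreases and vanishes at
$\log(a_0/b_0)$, and $c\ge\delta_*$. Thus $u_0\le a/b\le1$.

For $u\ge u_0$ we have $r>0$. For $u<u_0$, divide $r$ by
$\sigma p=u^2/(1+u)^3$. The result is $|1-\kappa|$ minus
$$
\frac Nu\cdot\frac{\kappa}{1+\kappa u}\cdot
\Big(A_2+\frac{A_1}{u_0+u}\Big)\cdot\frac{u_0^2-u^2}{1-u^2}\cdot
\frac{(1-u^2)(1+u)^3}{u}.
$$
All five factors are positive and nonincreasing. For the last one, the
logarithmic derivative in $x$ equals $-(4u^2-3u+1)/(1-u^2)<0$. Hence $r$
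changes sign at most once, and from negative to positive.
\end{proof}

The last lemma combines the explicit solution \eqref{explicit} with the
comparison principle. We shall use the formula
\begin{equation}\label{wsym}
w=e^{-2(a+b)\cosh x}\,e^{2(a-b)(x+\sinh x)} .
\end{equation}

\begin{lem}\label{lem-comp}
\begin{enumerate}
\item[(a)] If $a>b$ and $\eps\Delta a>0$, then $Y_0(x_m)<0$.
\item[(b)] If $a\le b$ and $a_0\le b_0$, then the mean of $P_0$ under
the probability density proportional to $w\sigma(1-p)$ is at most $1-m$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $\mu_s=\E(p(\bar x_0)|S_0=s)$. Then
$$
(a+b)Y_0(x_m)=\eps\big(b\mu_0-a(1-\mu_1)\big).
$$
Put $b_1=b+\Delta a$. By \eqref{wlog}, $b_1>0$ and $\eps b_0\ge\eps b_1$.
By the comparison principle, replacing $b_0$ with $b_1$ can only
increase the displayed quantity. So we may assume that $b_0=b_1$, and
then \eqref{explicit} applies.

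Denote by $\langle\cdot\rangle$ the average with weight $w$. Since
$\langle F\rangle=0$, the two averages $\langle bu+b_1\rangle$ and
$\langle a/u+a_0\rangle$ have a common value $M$. Hence
$$
M\mu_0=\langle a(1-p)+a_0p\rangle,\qquad
M(1-\mu_1)=\langle bp+b_1(1-p)\rangle .
$$
Using $w'=2Fw$, we find
$$
M\big(b\mu_0-a(1-\mu_1)\big)=-\Delta a\,\langle\sigma F\rangle
=-\tfrac12\Delta a\,\langle\sigma(2p-1)\rangle .
$$
The function $\sigma(2p-1)$ is odd and is positive for $x>0$. As $a>b$,
its average is positive by \eqref{wsym}.

(b) A density which is the product of an even function and a
nonincreasing function is stochastically below a symmetric one. By
\eqref{wsym}, this applies to $w\sigma(1-p)$.

The process $\bar x_t-x_m/2$ solves \eqref{filter} with $F$ replaced by
$a-b-\gamma\sinh x$. Given $S_0=0$, its value at time $0$ is
stochastically below the corresponding variable for the filter rates
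$(\gamma/2,\gamma/2)$ and the true rates $(a_0,a_0)$. By
\eqref{explicit}, the latter has conditional density proportional to
$e^{-2\gamma\cosh x}(\frac\gamma2e^{-x}+a_0)$. It is thus also below a
symmetric law.

Consequently the mean in question is at most $\E p(\xi+z)$, where $\xi$
is symmetric and $z=-x_m/2\ge0$. Finally,
$$
p(z+\xi)+p(z-\xi)=1+\frac{\sinh z}{\cosh z+\cosh\xi}\le2p(z)
\le2p(-x_m)=2(1-m).\qedhere
$$
\end{proof}

\subsection{The proof of Theorem \ref{thm1}}
Assume \eqref{wlog}. If $\eps\Delta a\le0$, then $\delta<0$ everywhere
by Lemma \ref{lem-delta}(c). So $\eps W/f<Y_0\le0$ by Lemma \ref{lem-Y},
and $\eps\,\partial_b\ell>0$ by \eqref{grad}. This is \eqref{main}.

Let now $\eps\Delta a>0$. By \eqref{grad},
\begin{equation}\label{Ty}
H(y):=\int\eps W\,\frac{y-p}{\sigma}\,dx
=\eps\big(y\,\partial_a\ell+(1-y)\,\partial_b\ell\big).
\end{equation}
It suffices to find $y\in[0,1]$ with $H(y)>0$. We consider three cases.

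\medskip\noindent\emph{Case 1: $a>b$.} We show that $H(0)>0$.

Here $\eps(a_0b-ab_0)=b|\Delta a|-a|\Delta b|<0$, so $\delta_*<0$. By
\eqref{WY} and Lemma \ref{lem-comp}(a), $\eps I<0$. With
$b_1=b+\Delta a$ we have
$$
b_0|\Delta a|\le b_1|\Delta b|<a_0|\Delta b| .
$$
So $\delta<0$ on $[0,\infty)$ by Lemma \ref{lem-delta}(c). Also $x_m>0$,
and $Y_0\le0$ on $[x_m,\infty)$ by Lemmas \ref{lem-comp}(a) and
\ref{lem-Y}. Thus $\eps W\le0$ on $[x_m,\infty)$, and $U\ge\eps I$
there.

We claim that $U\ge\eps I$ on $(-\infty,x_m]$ as well. Otherwise, as
$U(-\infty)=0>\eps I$, the function $U$ has a local minimum below
$\eps I$ at some $x<x_m$. At this point $W=0$ and $(\eps W/f)'\ge0$. On
the other hand, $\delta(x)\ge\delta_*>\delta_\infty$ by Lemma
\ref{lem-delta}(a),(b). Moreover $G\ge\eps I$ everywhere, because $G$
starts from $0$, first increases and then decreases to $\eps I$. This
contradicts \eqref{Weq}.

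We have $H(0)=\int U'\vartheta$ with $\vartheta=-u(1+u)/(a+bu^2)$. On
$(-\infty,x_m]$ this function strictly decreases from $0$ to $-1/b$. On
$[x_m,\infty)$ it is at most $-1/b$, and $U'\le0$ there. Therefore
$$
H(0)\ge\int U'\max(\vartheta,-1/b)\,dx
=-\int_{-\infty}^{x_m}(U-\eps I)\,\vartheta'\,dx>0 .
$$

\medskip\noindent\emph{Case 2: $a\le b$ and $\eps I\ge0$.} We show that
$H(1/2)>0$. By \eqref{sum} and Lemma \ref{lem-delta}(d), it is enough to
prove that
\begin{equation}\label{goal}
\eps\int\sigma D\,(1-m-P_0)\,dx\ge0 .
\end{equation}

Suppose first that $a_0\le b_0$, and let $\bar P$ be the mean in Lemma
\ref{lem-comp}(b). The function $P_0$ increases, while
$\eps D/(w(1-p))$ decreases. Chebyshev's association inequality with the
weight $w\sigma(1-p)$ gives $\eps\int\sigma D(\bar P-P_0)\ge0$. As
$(1-m-\bar P)\,\eps I\ge0$, we obtain \eqref{goal}.

Suppose next that $a_0>b_0$. Since $a_0-b_0=a-b+\Delta a-\Delta b$, this
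forces $\eps=-1$. Hence $I\le0$, and \eqref{Iid} with the comparison
principle gives
$$
\E\big(p(\bar x_0)\,|\,S_0=0\big)\le\E p(\bar x_0)\le m .
$$
As $x_m\le0$, the quantity $p(x-x_m)$ is an increasing concave function
of $p(x)$, equal to $1/2$ at $p(x)=m$. By Jensen's inequality,
$P_0(0)\le1/2\le1-m$. Lemma \ref{lem-delta}(c) gives $x_e<0$, and
$x_e>-\infty$ because $\eps I\ge0$. Thus $P_0(x_e)\le1-m$. Since
$\eps D\,(P_0(x_e)-P_0)\ge0$ pointwise, \eqref{goal} follows again.

\medskip\noindent\emph{Case 3: $a\le b$ and $\eps I<0$.} Now
$x_e<\infty$, and $W\not\equiv0$ because $U(\infty)=\eps I$. We first
show that
\begin{equation}\label{claim}
x_1>x_e\ \text{ and }\ \eps W(x_1)<0\quad\Longrightarrow\quad
\eps W\le0\ \text{ on }[x_1,\infty).
\end{equation}
Let $c=\delta(x_1)<0$ and $c_0=\min(0,\delta_*)>\delta_\infty$.

If $c\ge c_0$, then $Y_c\le0$ on $[x_1,\infty)$ by Lemma \ref{lem-Y},
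and $\delta\le c$ there. So \eqref{claim} follows from \eqref{WY}.

If $c<c_0$, then Lemma \ref{lem-delta}(a),(b) shows that $x_1>x_m$ and
that $\delta<c_0$ on $[x_1,\infty)$. By \eqref{WY},
$Y_{c_0}(x_m)\le Y_{\delta_*}(x_m)<0$. Hence $Y_{c_0}\le0$ on
$[x_m,\infty)$ by Lemma \ref{lem-Y}, and \eqref{claim} follows again.

Suppose that $Y_0\ge0$ on $(-\infty,x_e)$. Then $\eps W\ge0$ on this
interval. By \eqref{claim}, there is $x_*\in[-\infty,\infty]$ such that
$\eps W\ge0$ to the left of $x_*$ and $\eps W\le0$ to its right. Then
$H(p(x_*))>0$, as required.

It remains to treat the situation where $Y_0$ is negative at some point
to the left of $x_e$. By Lemma \ref{lem-Y}, $\eps W\le0$ on
$[x_e,\infty)$. Put
$$
x_*=\inf\{x:U(x)<0\}\in[-\infty,\infty).
$$
We claim that $\eps W\le0$ on $(x_*,\infty)$. This needs proof only if
$x_*<x_e$. Since $U(x_*)=0$, there are points arbitrarily close to $x_*$
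on its right where both $U$ and $\eps W$ are negative. On
$(-\infty,x_e]$ we have $G>0$ and $\delta>\delta_\infty$. So by
\eqref{Weq}, $\eps W/f$ decreases as long as $U<0$, while $U$ decreases
as long as $\eps W<0$. Both functions therefore stay negative up to
$x_e$, which proves the claim.

Take $y=\min(p(x_*),1/2)$ and
$$
\vartheta=\frac{y-p}{\sigma V}=\frac{y-(1-2y)u-(1-y)u^2}{a+bu^2}.
$$
This bounded function strictly decreases on $(-\infty,x_*)$. For $y=1/2$
it does so on the whole line. For $y<1/2$ its numerator is positive and
decreasing on $(-\infty,x_*)$. Integrating by parts,
$$
H(y)=-\int_{-\infty}^{x_*}U\vartheta'\,dx
+\int_{x_*}^\infty\eps W\,\frac{y-p}\sigma\,dx .
$$
Both terms are nonnegative, and they vanish together only if $W\equiv0$.
Hence $H(y)>0$. \qed

\subsection{The proof of Theorem \ref{thm2}}
For a differentiable function $\phi$ on $\varTheta$ put
$$
\Gamma_\phi(\theta)=\max_{\tilde\theta\in\varTheta}
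\nabla\phi(\theta)\cdot(\tilde\theta-\theta).
$$
Replace one coordinate of $\theta$ by that of $\theta_0$. The new point
is in the rectangle $\varTheta$, so Theorem \ref{thm1} gives
$\Gamma_\ell>0$ on $\varTheta\setminus\{\theta_0\}$. In particular,
$\theta_0$ is the only maximizer of $\ell$ in $\varTheta$.

Choose an open ball $O$ around $\theta_0$, with closure in $\varTheta$,
such that the Hessian of $\ell$ is negative definite on this closure. By
Proposition \ref{prop-lim} and compactness, there are deterministic
constants $c,C_1>0$ and an almost surely finite $T_0$ such that, for
$T\ge T_0$,
$$
|\nabla\ell_T|\le C_1\ \text{ on }\varTheta,\qquad
\nabla^2\ell_T\le-c\,\mathrm{Id}\ \text{ on }O,
$$
$$
\Gamma_{\ell_T}\ge c\quad\text{and}\quad\ell_T\le\ell_T(\theta_0)-c
\quad\text{on }\varTheta\setminus O .
$$
This proves (1), with $\hat\theta_T\in O$. It also shows that the gap
$d(\theta)=\ell_T(\hat\theta_T)-\ell_T(\theta)$ satisfies
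\begin{equation}\label{gap}
c_1|\theta-\hat\theta_T|^2\le d(\theta)\le C_2,\qquad\theta\in\varTheta,
\end{equation}
with deterministic positive constants.

For $\tilde\theta=(\tilde a,\tilde b)$ let
$$
Q_\theta(\tilde\theta)=\frac1T\,\E_\theta\big(n_{01}\log\tilde a
-\tau_0\tilde a+n_{10}\log\tilde b-\tau_1\tilde b\,\big|\,\F^X_T\big).
$$
The EM step $\theta^+$ maximizes $Q_\theta$ over $\varTheta$. Jensen's
inequality gives the standard bound \cite{DLR,DZ}
$$
\ell_T(\tilde\theta)-\ell_T(\theta)\ge
Q_\theta(\tilde\theta)-Q_\theta(\theta),\qquad\tilde\theta\in(0,\infty)^2 .
$$
Both sides vanish at $\tilde\theta=\theta$, so
$\nabla Q_\theta(\theta)=\nabla\ell_T(\theta)$. It follows that
$T^{-1}\E_\theta(n_{01}|\F^X_T)\le a_+(1+C_1)$, and similarly for
$n_{10}$. The Hessian of $Q_\theta$ is therefore bounded on $\varTheta$
by a deterministic constant. Hence, for all $\tilde\theta\in\varTheta$
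and $t\in[0,1]$,
\begin{equation}\label{gain}
d(\theta)-d(\theta^+)\ge
t\,\nabla\ell_T(\theta)\cdot(\tilde\theta-\theta)
-C_3t^2|\tilde\theta-\theta|^2 .
\end{equation}

If $\theta\notin O$, choose $\tilde\theta$ attaining
$\Gamma_{\ell_T}(\theta)$ and a small fixed $t$. The right side of
\eqref{gain} is then bounded below by a positive constant, and hence by
a fixed multiple of $d(\theta)$. If $\theta\in O$, choose
$\tilde\theta=\hat\theta_T$. By concavity and \eqref{gap}, the right side
is at least $(t-C_3t^2/c_1)\,d(\theta)$.

In both cases $d(\theta^+)\le q^2d(\theta)$ with a deterministic
$q\in(0,1)$. Now (2) follows from \eqref{gap}. \qed

\section{An example}\label{sec-ex}

Take the symmetric chain of \cite[Section 4]{Ch}, with $a=b=\vartheta$,
$a_0=b_0=\vartheta_0$ and levels $0,1$. In this case \eqref{explicit}
gives the joint law of the signal and the mismatched filter explicitly:
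$$
f_1(x)=f_0(-x)=Ce^{-4\vartheta\cosh x}\big(\vartheta e^x+\vartheta_0\big).
$$
By symmetry $\partial_a\ell=\partial_b\ell$ on the diagonal. So by
Theorem \ref{thm1}, $\ell(\vartheta,\vartheta)$ strictly increases on
$(0,\vartheta_0)$ and strictly decreases on $(\vartheta_0,\infty)$.
Since it is bounded, it is not concave.

Off the diagonal, one of the two partial derivatives may point away from
the truth. If $a=a_0$ and $b<b_0$, the first paragraph of the proof of
Theorem \ref{thm1} shows that $W<0$. Hence $\partial_a\ell<0$, and by
continuity this remains true for $a$ slightly smaller than $a_0$. For
large $T$, an EM step from such an interior point of $\varTheta$ moves
$a$ further from $a_0$. This is why the asymmetric case needs the joint
analysis of both derivatives in Section \ref{sec-proof}.

\section{A discussion}

The proof uses the two states in several ways. The filter is scalar, the
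chain is reversible, and the stationary equations reduce to the single
flux $J$. Nothing is claimed for three or more states. The levels must
be known, as in \cite{Ch}, and we have not treated their joint
estimation with the two rates. Continuous time is also used, since it
leads to the differential equations \eqref{Keq} and \eqref{Yeq}.

Theorem \ref{thm1} holds on the whole quadrant, whereas Theorem
\ref{thm2} concerns the algorithm restricted to a rectangle. To remove
the restriction, one would have to show that the iterates of \eqref{em}
cannot drift to zero or infinite rates. The constants $q$ and $C$ and
the time $T_0$ come from a compactness argument, and we give no
estimates for them.

\appendix
\section{Convergence of the likelihood and its derivatives}\label{sec-app}

\begin{proof}[Proof of Proposition \ref{prop-lim}]
Every initial law of $S$ is absolutely continuous with respect to the
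stationary one. So we may assume that $S$ is stationary.

\emph{Convergence.} We have $|x_t-\bar x_t|\le e^{-\gamma t}|x_0-\bar x_0|$.
The ergodic theorem and the law of large numbers for martingales give,
for each $\theta$, almost surely,
$$
\ell_T(\theta)\to\ell(\theta)
=\E\big(p(\bar x_0^\theta)S_0-\tfrac12p(\bar x_0^\theta)^2\big).
$$
By martingale convergence, $p(\bar x_0^{\theta_0})$ is the conditional
mean of $S_0$ given the past increments of $X$. Therefore
\begin{equation}\label{kl}
\ell(\theta_0)-\ell(\theta)
=\tfrac12\E\big(p(\bar x_0^{\theta})-p(\bar x_0^{\theta_0})\big)^2
\in[0,\tfrac12].
\end{equation}

Let $\rho_t$ be the unnormalized filter. Since $h(0)=0$, it satisfies
$\dot\rho_t(0)=-a\rho_t(0)+b\rho_t(1)$. This gives the pathwise formula
\begin{equation}\label{path}
\log L_T=\int_0^T(be^{x_t}-a)\,dt+\log\frac{1+e^{x_T}}{1+e^{x_0}} .
\end{equation}
Let $\theta$ range over a compact rectangle containing $\theta_0$. All
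partial derivatives of $F$ in $(x,\theta)$ of positive order are bounded
by multiples of $V$. A derivative $z_t$ of $x_t$ in $\theta$, of any
positive order, solves $\dot z_t=-V(x_t)z_t+g_t$ with $z_0=0$. Here
$g_t$ is a sum of such partial derivatives of $F$ multiplied by
derivatives of $x_t$ of lower order. By induction, all these derivatives
are bounded by deterministic constants, uniformly in $t$. In particular,
$|x_t^\theta-x_t^{\theta_0}|\le C|\theta-\theta_0|$.

By \eqref{path}, each derivative of $\ell_T$ of positive order is then
bounded, for $T\ge1$, by a constant times
$1+T^{-1}\int_0^T\exp(x_t^{\theta_0})dt$. This quantity converges almost
surely. Convergence on a countable dense set and the Arzel\`a--Ascoli
theorem now show that $\ell$ is smooth and that $\ell_T\to\ell$ with all
derivatives.

\emph{The gradient.} Let $\beta_t(s)$ be the likelihood of the
increments of $X$ on $[t,T]$, given $S_t=s$. Then
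$L_T=\sum_s\rho_t(s)\beta_t(s)$. Variation of constants in the linear
equation for $\rho$ gives
$$
\partial_aL_T=\int_0^T\rho_t(0)\big(\beta_t(1)-\beta_t(0)\big)dt,
$$
and the same formula with the states interchanged for $\partial_bL_T$.
In terms of $\Pi_t=\rho_t(1)\beta_t(1)/L_T$,
$$
\partial_a\ell_T=\frac1T\int_0^T\frac{\Pi_t-p(x_t)}{p(x_t)}\,dt,\qquad
\partial_b\ell_T=-\frac1T\int_0^T\frac{\Pi_t-p(x_t)}{1-p(x_t)}\,dt .
$$
By reversibility, $x_t^\flat=x_m+\log(\beta_t(1)/\beta_t(0))$ solves
\eqref{filter} in reversed time, starting from $x_m$ at time $T$. Also
$\Pi_t=p(x_t+x_t^\flat-x_m)$.

Replace $x_t$ and $x^\flat_t$ by their stationary versions. This changes
$\log(\Pi_t/p(x_t))$ and $\log((1-\Pi_t)/(1-p(x_t)))$ by at most
$$
e^{-\gamma t}|x_0-\bar x_0|+e^{-\gamma(T-t)}|x_m-\bar x_T^\flat| .
$$
All exponential moments are finite, so by H\"older's inequality the two
time averages change by $O(1/T)$ in mean. The ergodic theorem and the
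conditional independence of $\bar x_0$ and $\bar x_0^\flat$ yield
\eqref{grad}.

\emph{The Hessian.} Fix $v=(v_1,v_2)\ne0$, and let
$\theta=\theta_0+\eta v$ and $\varphi=v_1(1+1/u)-v_2(1+u)$. The
difference $\bar x_t^\theta-\bar x_t^{\theta_0}$ is bounded by $C|\eta|$.
It solves a linear ordinary differential equation with source
$\eta\varphi(\bar x_t^{\theta_0})$. By dominated convergence, its
quotient by $\eta$ tends, as $\eta\to0$, to the stationary solution of
$$
\dot z_t=-V(\bar x_t^{\theta_0})z_t+\varphi(\bar x_t^{\theta_0}),
$$
where $V$ is taken at $\theta_0$. By \eqref{kl},
$$
-v\cdot\nabla^2\ell(\theta_0)v
=\E\big(\sigma(\bar x_0^{\theta_0})z_0\big)^2 .
$$
If this vanished, then $z\equiv0$, and so
$\varphi(\bar x_0^{\theta_0})=0$ almost surely. This is impossible,
because $\varphi$ has at most one zero and $\bar x_0^{\theta_0}$ has a
density.
\end{proof}

\end{document}
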